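# The Exact Price of Safety in Dynamic Pricing With Partially Censored Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller quotes prices to $T$ buyers with i.i.d. valuations, and learns a valuation only when the buyer purchases. Under linear demand, myopic Bayesian pricing is known to have finite regret and to lose nothing from this censoring. We ask what remains of this guarantee if the seller must also keep her regret below $B$ for every valuation distribution. With complete information, finite regret survives even when $B$ is of order $\sqrt T$. With partial censoring, the best possible regret under linear demand is $\Theta(\sqrt{T/B})$. When the guarantee must hold with high probability, we find the exact leading constant and a schedule of discounts that attains it. The lower bound holds at every smooth demand curve, even one the seller is told in advance. For $B\le T^{3/5-\gamma}$, a single strategy attains it throughout a nonparametric class. In particular, $T^{1/4}$ is the optimal regret, at each curve in the class, among strategies that have the minimax rate.

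## 1 Introduction

Consider a firm that sells a digital good at posted prices and can ask its customers, once they have paid, what the good was worth to them. Those who decline the offer reveal nothing further. Chhabra, Das and Ryzhov (2018) call this *partially censored* information. They show that if valuations are uniform on $[0,Z]$ and the seller has a Pareto prior on $Z$, then the myopic seller holds the same beliefs as if she saw every valuation, and her regret is finite. They also find experimentally that she can settle on a very poor price when the uniform model is wrong. It is natural to ask whether she can insure herself against the second outcome without giving up the first.

Insurance alone is well understood. Regret $\tilde O(\sqrt T)$ is attainable for general distributions in reserve-price problems with one-sided feedback [Cesa-Bianchi *et al.*, 2015]; see also [Cesa-Bianchi *et al.*, 2017], and [Zhao and Chen, 2019] for finitely many prices. With binary feedback, the rates are about $T^{2/3}$ in general and $\sqrt T$ for smooth demand [Kleinberg and Leighton, 2003], and misspecified linear models can suffice under shape restrictions [Besbes and Zeevi, 2015]. The closest instance-wise results are those of Dai *et al.* (2026), for complete information and two-option menus. They show that the minimax rate is $\sqrt T$, obtain $\tilde O(T^{1/3})$ for curved revenue functions, and prove lower bounds that apply to a distribution together with two decoys. Marla *et al.* (2026) study offline data in which the valuations below a historical reserve stay hidden.

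Trade-offs between two regret guarantees have been studied for bandits with finitely many arms [Lattimore, 2015; Simchi-Levi *et al.*, 2023], for continuum-armed bandits [Hadiji, 2019], and for offline pricing under distribution shift [Feng, 2026]. Our problem has a different structure. Everything above the optimal price is observed for free, while everything below it can be seen only by giving a discount. The seller must decide how many discounts to give at each depth.

**Contributions** We determine the least regret that is compatible with a worst-case guarantee $B$.

1. Under linear demand with unknown $Z$, it is $\Theta(\sqrt{T/B})$, with no logarithmic factors, for $C\sqrt T\le B\le cT$ (Theorems 1 and 5). Finite regret therefore forces linear regret somewhere else. With complete information there is no such trade-off (Corollary 6).

2. If the guarantee must hold with probability $1-\delta$, where $\delta\to0$ and $\log(1/\delta)=T^{o(1)}$, the least regret is
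$$(c_\star+o(1))\,Z^{3/2}\log(1/\delta)\sqrt{T/B},\qquad c_\star=\tfrac1{16}\sqrt{\tfrac53}+\tfrac14\arctan\sqrt{\tfrac53}\approx0.3086 .$$

3. For other smooth demand curves, $Z^{3/2}$ is replaced by an explicit function of the optimal revenue and its curvature. When $B\le T^{3/5-\gamma}$ for some fixed $\gamma>0$, one strategy attains this constant simultaneously over a class of twice differentiable densities (Theorem 7). In this range, being told the true demand curve is worth nothing to first order.

The lower bound uses the change-of-measure method of Lai and Robbins (1985) and Graves and Lai (1997), with perturbations on the scale used by Huang *et al.* (2015) for sample complexity. Testing a model and switching if it fails is a familiar design [Bubeck and Slivkins, 2012]. Our main new steps are an explicit solution of the discount allocation problem and a test that attains its value against arbitrary distributions.

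## 2 The Model

The horizon $T$ is known. Valuations $v_t$ are i.i.d. from a distribution $G$ on $[0,1]$. At time $t$ the seller quotes $q_t\in[0,1]$, possibly at random. If $v_t\ge q_t$, the buyer pays $q_t$ and reveals $v_t$. Otherwise the seller sees only the refusal. Write
$$R_G(p)=p\,G([p,1]),\qquad g_G(p)=\max_xR_G(x)-R_G(p),\qquad \mathrm{Reg}_G=\sum_{t=1}^T g_G(q_t).$$
A strategy is **$B$-safe** if $\mathbb E_G\mathrm{Reg}_G\le B$ for every $G$. It is **$(B,\delta)$-safe** if $\Pr_G(\mathrm{Reg}_G>B)\le\delta$ for every $G$.

We call $F$ *smooth* if it has a bounded density $f$ and a unique optimal price $p^*\in(0,1)$, if $f$ is continuously differentiable near $p^*$, and if $\kappa=-R_F''(p^*)/2>0$. Put $R^*=R_F(p^*)$. The first-order condition gives $R^*=p^{*2}f(p^*)$. The ratio $g_F(p)/(\kappa(p-p^*)^2)$ is bounded above and away from zero, and tends to 1 as $p\to p^*$. Define
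$$K=K(F)=4R^*/\sqrt\kappa .$$

We consider two classes of smooth distributions.

- **Linear demand.** The class $\mathcal U$ consists of the uniform distributions $U_Z$ on $[0,Z]$ with $b_0\le Z\le1$. Here $b_0>0$ is the lower endpoint of the seller's Pareto prior. We have $p^*=Z/2$, $\kappa=1/Z$ and $K=Z^{3/2}$.
- **Nonparametric demand.** The class $\mathcal S_M$ consists of the distributions with a twice differentiable density satisfying $f,|f'|,|f''|\le M$ and $g_F(p)\ge(p-p^*)^2/M$ on $[0,1]$. Taking $p=0,1$ gives $R^*\ge1/(4M)$. Also $p^*\ge R^*$ and $1-p^*\ge R^*/M$.

The bounds and the limit above, and the continuity of $f$ at $p^*$, are uniform over either class. Positive constants $c,C$ may change from line to line. They depend only on the distribution or class under discussion, unless a subscript indicates otherwise.

## 3 The cost of safety

### 3.1 A Discount Profile

Let $u_0=\sqrt{3/5}$, and define
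$$w(u)=\begin{cases}8u(1+u^2)&u\ge u_0\\ w(u_0)\sqrt{u/u_0}&0\le u<u_0,\end{cases}\qquad W(u)=\int_0^uw .$$
It will turn out that the number of discounts deeper than $u$, in suitable units, should be proportional to $1/w(u)$.

We have $W(u_0)=128/25=2(1+u_0^2)^2$, and $u^{3/2}/(1+u^2)^2$ is maximized at $u_0$. Hence
$$W(u)\le2(1+u^2)^2,\quad\text{with equality for }u\ge u_0. \tag{1}$$
Direct integration gives
$$\int_0^\infty\frac{2u}{w(u)}\,du=\frac1{16u_0}+\int_{u_0}^\infty\frac{du}{4(1+u^2)}=c_\star. \tag{2}$$
Given a smooth $F$ and an accuracy $\varepsilon$, we measure discounts by
$$u(p)=(p^*-p)/\sigma,\qquad\sigma=\sqrt{\varepsilon/\kappa}.$$

### 3.2 The Lower Bound

**Theorem 1.** *Let $F$ be smooth, and let $T\to\infty$ with $B=o(T)$. If $\delta\le1/2$ and $B\ge\sqrt{T\log(1/\delta)}$, then every $(B,\delta)$-safe strategy has*
$$\mathbb E_F\mathrm{Reg}_F\ge(c_\star-o(1))\,K\log(1/\delta)\sqrt{T/B}.$$
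*If $B\ge\sqrt T$, then every $B$-safe strategy has $\mathbb E_F\mathrm{Reg}_F\ge(2c_\star/e-o(1))K\sqrt{T/B}$. The strategies may depend on $F$.*

*Proof.* By Markov's inequality a $B$-safe strategy is $(e^2B,e^{-2})$-safe, so it suffices to prove the first claim. Fix $A>u_0$ and a small $\rho>0$. Put $L=\log(1/\delta)$ and $\varepsilon=(1+3\rho)B/T$. We may assume $\mathbb E_F\mathrm{Reg}_F\le KL/\sqrt\varepsilon$, since otherwise we are done.

*Alternatives.* For $\alpha\in[u_0,A]$, let
$$h_\alpha(u)=\frac{w(u)}{1+\alpha^2}\mathbf 1\{0<u\le\alpha\},\qquad\theta=\frac{\varepsilon}{2p^*f(p^*)\sigma}=O(\sqrt\varepsilon).$$
Let $dG_\alpha/dF$ equal $1+\theta h_\alpha(u(x))$ for $x\ge p^*-A\sigma$. Below that point, let it equal the constant $1-O(\varepsilon)$ that makes the total mass one. All estimates below are uniform in $\alpha$.

For $0<u\le\alpha$, the mass added to $[p^*-u\sigma,p^*)$ is
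$$(1+o(1))\frac{\varepsilon W(u)}{2p^*(1+\alpha^2)}.$$
By (1), $R_{G_\alpha}(p^*-\alpha\sigma)=R^*+\varepsilon+o(\varepsilon)$. On the other hand, $R_{G_\alpha}(q)\le R^*+4\rho^{3/2}\varepsilon$ for all $q\ge p^*-\rho\sigma$.

Let $E$ be the event that at most $\rho T$ prices fall below $p^*-\rho\sigma$. On $E$,
$$\mathrm{Reg}_{G_\alpha}\ge(1-\rho)(1-4\rho^{3/2}-o(1))\,\varepsilon T>B,$$
so $\Pr_{G_\alpha}(E)\le\delta$. Off $E$ we have $\mathrm{Reg}_F\ge c\rho^3\varepsilon T$. Since $L\le\varepsilon^2T$, Markov's inequality gives $\Pr_F(E^c)=O(\sqrt\varepsilon)$.

Let $I_\alpha(q)$ be the KL divergence between the laws of one observation at price $q$ under $F$ and under $G_\alpha$. By the chain rule and data processing [Garivier *et al.*, 2019], $\mathbb E_F\sum_tI_\alpha(q_t)$ is at least the divergence between Bernoulli laws with means $\Pr_F(E)$ and $\Pr_{G_\alpha}(E)$. Thus
$$\mathbb E_F\sum_tI_\alpha(q_t)\ge(1-o(1))L. \tag{3}$$

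*Information from one price.* If $u=u(q)\le0$, then $I_\alpha(q)=0$. Otherwise, $I_\alpha(q)$ is the $F$-expectation of $x-1-\log x$, evaluated at the likelihood ratio $x$ of the observation. For a refusal, or a revealed valuation below $p^*-A\sigma$, this ratio is $1+O(\varepsilon\min\{u,1\})$. These outcomes contribute $O(\varepsilon^2u^2)=O(\varepsilon g_F(q))$. Since $\theta^2f(p^*)\sigma=\varepsilon^{3/2}/K$, we obtain
$$I_\alpha(q)\le(1+o(1))\frac{\varepsilon^{3/2}}{K}\int_0^u\frac{h_\alpha(s)^2}2\,ds+O(\varepsilon g_F(q)). \tag{4}$$

*Averaging the alternatives.* The function $\Phi(s)=4s/w(s)^2$ is constant on $(0,u_0]$ and decreasing afterwards. So there is a positive measure $\pi$ on $[u_0,A]$ with
$$\int_{[s,A]}(1+\alpha^2)^{-2}\,\pi(d\alpha)=\Phi(s)\qquad(0<s\le A).$$
For such $s$ we have $\int\frac12h_\alpha(s)^2\,\pi(d\alpha)=2s$. The total mass of $\pi$ is
$$c_A=(1+u_0^2)^2\Phi(u_0)+\int_{u_0}^A4s(1+s^2)\Phi(s)\,ds=\frac1{16u_0}+\int_{u_0}^A\frac{ds}{4(1+s^2)}.$$
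Uniformly over $q<p^*$, we have $g_F(q)\ge(1-o(1))\varepsilon\min\{u,A\}^2$. Integrating (4) therefore gives
$$\int I_\alpha(q)\,\pi(d\alpha)\le(1+o(1))\frac{\sqrt\varepsilon}K\,g_F(q)\quad\text{for all }q.$$
Integrating (3) now yields $\mathbb E_F\mathrm{Reg}_F\ge(c_A-o(1))KL/\sqrt\varepsilon$. Let $A\to\infty$ and $\rho\to0$. ∎

The alternatives agree with $F$ above $p^*$, and their densities are within a factor $1+O(\sqrt{B/T})$ of $f$. Ruling out heavy tails and outliers would therefore not remove the cost.

## 4 Auditing a price

### 4.1 The Seller's Test

An *audit* checks the optimal price $p^*$ of a reference distribution $F$ from one of our classes. It has a tolerance $\eta$, an accuracy $\varepsilon$ and a level $L\ge1$. Throughout, $\eta\le1/4$ is sufficiently small, and $\varepsilon\le\varepsilon_0(\eta)$ is sufficiently small in terms of $\eta$. Neither threshold depends on $L$ or on the true distribution $G$.

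Write $g=g_F$, $u=u(p)$ and $\bar u=\max\{u,\eta\}$. Define
$$\psi(p)=\varepsilon(1+u^2),\qquad n(u)=\frac{(1+\bar u^2)^\eta}{w(\bar u)},\qquad N(p)=1+\big\lfloor KL\varepsilon^{-3/2}n(u)\big\rfloor .$$
The function $N$ is nondecreasing and right-continuous. The seller quotes $N(1)\le C_\eta L\varepsilon^{-3/2}$ prices $q_i$, chosen so that exactly $N(p)$ of them are at most $p$, for each $p\in[0,1]$. All of these prices are below $p^*$. She then forms the inverse-probability estimate [Horvitz and Thompson, 1952]
$$\hat G(J)=\sum_i\frac{\mathbf 1\{v_i\ge q_i,\ v_i\in J\}}{N(v_i)},\qquad\text{for which }\ \mathbb E\hat G(J)=G(J).$$

Let $J_p=[p,p^*)$ if $p<p^*$, and $J_p=[p^*,p)$ otherwise. For a measure $H$, put
$$S_H(p)=(H-F)(J_p),\qquad\ell_H=(H-F)([p^*,1]).$$
Call $H$ **$s$-close** to $F$ if $|\ell_H|\le s\sqrt\varepsilon$ and $|S_H(p)|\le s\psi(p)$ for all $p$. The audit **passes** if $\hat G$ is $\eta$-close to $F$.

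We will use three facts. First,
$$R_G(p)-R_G(p^*)=-g(p)\pm pS_G(p)+(p-p^*)\ell_G, \tag{5}$$
with the plus sign when $p<p^*$. If $G$ is $s$-close, the last two terms are at most $Cs(g(p)+\varepsilon)$ in absolute value. For small $s$, it follows that
$$g_G\le(1+Cs)g+Cs\varepsilon. \tag{6}$$

Second, the summands of $\hat G(J_p)$ are independent and lie in $[0,1/N(p)]$. Their second moments add up to at most $G(J_p)/N(p)$.

Third,
$$\frac{N(p)\psi(p)^2}{F(J_p)+\psi(p)}\ \ge\ cL(1+u^2)^\eta\times\begin{cases}1&u>0\\ \eta^{-1/2}&u\le0.\end{cases} \tag{7}$$
Indeed, the numerator is at least $KL\sqrt\varepsilon\,n(u)(1+u^2)^2$, and the denominator is at most $C\sqrt\varepsilon(1+|u|)$. Moreover $w(\bar u)\le C(1+u)^3$ for $u>0$, and $w(\bar u)\le C\sqrt\eta$ for $u\le0$.

### 4.2 When the Reference Is Nearly Right

**Lemma 2.** *Suppose $G$ is $\eta/2$-close to $F$. Then the regret of the audit is at most $(c_\star+\xi(\eta))KL/\sqrt\varepsilon$, where $\xi(\eta)\to0$ as $\eta\to0$. The audit fails with probability at most $C_\eta e^{-c_\eta L}$.*

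*Proof.* We have
$$\sum_i\kappa(p^*-q_i)^2=\varepsilon\int_0^{p^*/\sigma}2uN(p^*-u\sigma)\,du\le\kappa+\frac{KL}{\sqrt\varepsilon}\int_0^\infty2u\,n(u)\,du .$$
By (2) and dominated convergence, the last integral tends to $c_\star$ as $\eta\to0$. On a neighborhood of $p^*$ whose size depends only on $\eta$, we have $g(q)\le(1+\eta)\kappa(p^*-q)^2$. At most $C_\eta L\varepsilon^{-\eta}$ prices lie outside this neighborhood, which is negligible beside $L/\sqrt\varepsilon$. The regret bound now follows from (6), since $\eta\varepsilon N(1)\le\varepsilon+C\sqrt\eta\,KL/\sqrt\varepsilon$.

We turn to the failure probability. The estimate $\hat G([p^*,1])$ is an average of $N(1)$ Bernoulli variables. By Hoeffding's inequality, its error exceeds $\eta\sqrt\varepsilon/2$ with probability at most $2e^{-c\eta^2L}$.

Fix a price $x$. Let $X_i$ be the summands of $\hat G(J_x)$, and put
$$V=\frac{F(J_x)+\psi(x)}{N(x)}\ge\sum_i\mathbb EX_i^2,\qquad Y=\sup_{p\text{ between }p^*\text{ and }x}|(\hat G-G)(J_p)| .$$
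Symmetrize with independent random signs $\zeta_i$. The sets $J_p$ are nested, so given the valuations, the symmetrized process runs through partial sums of the $\zeta_iX_i$ in a fixed order. By Lévy's inequality, the tail of the largest absolute partial sum is at most twice the tail of $|\sum_i\zeta_iX_i|$ (see [Ledoux and Talagrand, 1991] for both steps). Since $\cosh y\le1+y^2$ for $|y|\le1$, we obtain, for $0<2\lambda\le N(x)$,
$$\mathbb Ee^{\lambda Y}\le2\,\mathbb Ee^{2\lambda|\sum_i\zeta_iX_i|}\le4\prod_i\mathbb E\cosh(2\lambda X_i)\le4e^{4\lambda^2V}.$$
Take $\lambda=\eta\psi(x)/(64V)$. By (7),
$$\Pr\big(Y>\eta\psi(x)/8\big)\le4\exp\big(-c\eta^2L(1+u(x)^2)^\eta\big).$$
Apply this to the prices $x$ with $|u(x)|=1,2,4,\dots$, and to $x=0,1$. The probabilities sum to at most $C_\eta e^{-c_\eta L}$. Every $p$ lies between $p^*$ and one such $x$ with $\psi(x)\le4\psi(p)$. So outside these events $|(\hat G-G)(J_p)|\le\eta\psi(p)/2$ for all $p$, and the audit passes. ∎

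### 4.3 When the Reference Is Wrong

**Lemma 3.** *Let $G$ be any distribution on $[0,1]$, and let $\Delta=g_G(p^*)$.*

*(a) If $G$ is not $2\eta$-close to $F$, then $\Pr(\mathrm{pass})\le e^{-c\eta^2L}$.*

*(b) If $\Delta\ge\varepsilon$, then $\Pr(\mathrm{pass})\le\exp\big(-L\max\{1-C\eta,\ c(\Delta/\varepsilon)^\eta\}\big)$.*

*Proof.* Hoeffding's inequality gives, for $\tau\ge1$,
$$|\ell_G|\ge2\eta\sqrt{\tau\varepsilon}\ \Longrightarrow\ \Pr(\mathrm{pass})\le\exp(-c\eta^2L\tau/\sqrt\varepsilon). \tag{8}$$
If $|S_G(p)|\ge2\eta\psi(p)$, then passing requires $\hat G(J_p)$ to deviate from its mean by $|S_G(p)|/2$ in a specified direction. Bernstein's inequality and monotonicity in $m$ give
$$|S_G(p)|\ge m\ge2\eta\psi(p)\ \Longrightarrow\ \Pr(\mathrm{pass})\le\exp\Big(-\frac{N(p)m^2}{10(F(J_p)+m)}\Big). \tag{9}$$
Part (a) follows from (7)–(9).

For (b), put $\tau=\Delta/\varepsilon$. If $|\ell_G|\ge2\eta\sqrt\Delta$, then (8) suffices because $\varepsilon$ is small. Otherwise, let $p$ be an optimal price for $G$. Then $|(p-p^*)\ell_G|\le C\eta(\Delta+g(p))$, and (5) gives
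$$\pm pS_G(p)\ge(1-C\eta)(\Delta+g(p)). \tag{10}$$
Apply (9) with $m=c\varepsilon(\tau+u^2)\ge c\psi(p)$. By (7), the exponent has magnitude at least
$$cL(1+u^2)^\eta\,\frac{\tau+u^2}{1+u^2}\ge cL(\tau+u^2)^\eta,$$
with a further factor $\eta^{-1/2}$ if $u\le0$. This proves the bound involving $\Delta/\varepsilon$. It also gives $\Pr(\mathrm{pass})\le e^{-L}$ if $u\le0$, or if $u\ge A$ for a suitable $A=A(\eta)$.

It remains to treat $0<u<A$. Write $\psi=\psi(p)$. Since $\varepsilon$ is small, $g(p)\ge(1-\eta)\varepsilon u^2$ and $f\le(1+\eta)f(p^*)$ on $J_p$. Also $\int_0^u1/n\le W(u)+\eta w(\eta)$. So (10) and (1) give
$$S_G(p)\ge(1-C\eta)\frac\psi{p^*},\qquad V_0:=\int_{J_p}\frac{dF}N\le(1+C\eta)\frac{\psi^2}{2p^{*2}L}.$$
Let $X_i$ be the summands of $\hat G(J_p)$, and let $\lambda=2p^*L/\psi$. Then $\lambda X_i\le\lambda/N(p)\le C_\eta\sqrt\varepsilon\le\eta$. By independence,
$$\mathbb E\prod_i(1-\lambda X_i)\le e^{-\lambda G(J_p)}.$$

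Suppose the audit passes. Then $\sum_iX_i\le F(J_p)+\eta\psi$. The superlevel sets of $1/N$ within $J_p$ are intervals $[p,x)=J_p\setminus J_x$, and on each of them $\hat G$ and $F$ differ by at most $2\eta\psi$. Integrating over the levels gives
$$\sum_iX_i^2=\int_{J_p}\frac{d\hat G}N\le V_0+\frac{2\eta\psi}{N(p)}.$$
For $0\le y\le\eta$ we have $\log(1-y)\ge-y-(\frac12+\eta)y^2$. Markov's inequality for the product therefore yields
$$\log\Pr(\mathrm{pass})\le-\lambda S_G(p)+\lambda\eta\psi+(\tfrac12+\eta)\lambda^2\Big(V_0+\frac{2\eta\psi}{N(p)}\Big)\le-2L+L+C\eta L.\qquad∎$$

### 4.4 A Fallback Strategy

If the audits fail, the seller uses upward elimination in the manner of Cesa-Bianchi *et al.* (2015). We include a proof because we need a bound without logarithms.

**Lemma 4.** *For each $L\ge1$ there is a strategy that, for every $G$, has $\mathbb E\,\mathrm{Reg}_G\le C\sqrt{TL}$ and $\Pr(\mathrm{Reg}_G>C\sqrt{TL})\le e^{-2L}$. The constant $C$ is absolute.*

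*Proof.* Restrict prices to multiples of $1/T$, which costs at most 1 in total. Let $m=\lceil\log_2(T+1)\rceil$ and $s_k=\sqrt{(L+m-k)/2^k}$. In epoch $k=0,\dots,m-1$, quote $x_k$ to $2^k$ buyers, starting from $x_0=0$. This reveals the empirical revenue at every $p\ge x_k$. Let $x_{k+1}$ be the lowest such price whose empirical revenue is within $2s_k$ of the best.

Let $d_k$ be the largest estimation error in epoch $k$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] gives $\Pr(d_k>s)\le2\exp(-2^{k+1}s^2)$. The price $x_{k+1}$ earns within $2s_k+2d_k$ of the best revenue in $[x_k,1]$. Passing to $[x_{k+1},1]$ lowers that best revenue by at most $2d_k\mathbf 1\{d_k>s_k\}$. Hence
$$\mathrm{Reg}_G\le2+\sum_k2^{k+2}(s_k+d_k)+2T\sum_kd_k\mathbf 1\{d_k>s_k\}.$$
Both claims follow, because $\sum_k2^ks_k\le C\sqrt{TL}$, $\ \sum_k\Pr(d_k>s_k)\le e^{-2L}$, and $\mathbb E[d_k\mathbf 1\{d_k>s_k\}]\le3s_ke^{-2(m-k)}$. ∎

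## 5 Safe pricing with linear demand

### 5.1 Strategy

Recall the myopic strategy of Chhabra *et al.* (2018). After $t$ buyers, its Pareto belief has parameters $a_t=a_0+t>1$ and $b_t$, and it quotes $b_t(a_t+1)/(2a_t)$. This price is below $b_t$, so every new record valuation is observed and $b_t=\max\{b_0,v_1,\dots,v_t\}$.

Our strategy has parameters $\eta$, $\varepsilon\in[T^{-1/2},\varepsilon_0(\eta)]$ and $L=T^{o(1)}$. Put $\Lambda=L\log^2T$ and $\varepsilon_1=T^{-2/7}$.

1. **Learn.** Price myopically for $\lceil\sqrt T\rceil$ rounds. Let $z$ be the final value of $b_t$, and take $U_z$ as the reference.
2. **Coarse audit.** If $\varepsilon<T^{-1/3}$, run an audit with accuracy $\varepsilon_1$ and level $\Lambda$. If it fails, switch permanently to the fallback with parameter $L$.
3. **Fine audits.** Run audits with accuracy $\varepsilon$ and levels $L,2L,4L,\dots$ until one passes. If an audit of level at least $\Lambda$ fails, switch to the fallback.
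4. **Commit.** Quote $z/2$ to all remaining buyers.

### 5.2 Regret Bounds

**Theorem 5.** *There is a constant $C$ such that the following hold.*

*(a) If $C\sqrt T\le B\le T$, there is a $B$-safe strategy whose expected regret at every $F\in\mathcal U$ is at most $C\sqrt{T/B}$.*

*(b) Suppose $\delta\to0$, $\log(1/\delta)=T^{o(1)}$ and $C\sqrt{T\log(1/\delta)}\le B=o(T)$. For large $T$ there is a $(B,\delta)$-safe strategy such that, uniformly over $F\in\mathcal U$,*
$$\mathbb E_F\mathrm{Reg}_F\le(c_\star+o(1))\,K(F)\log(1/\delta)\sqrt{T/B}.$$

*Proof.* In (a) we have $T\ge C^2$, so $T$ may be taken large in both parts. Each audit uses fresh buyers, and we apply the lemmas conditionally on the past.

*Regret under $U_Z$.* Since $\mathbb E(Z-b_t)^2\le2Z^2/((t+1)(t+2))$, Steps 1 and 4 have expected regret $O(1)$. Also $Z-z\le T^{-1/3}$, except with probability $\exp(-T^{1/6})$.

The difference $(U_Z-U_z)([p,1])$ equals $p(1/z-1/Z)$ for $p\le z$, and lies in $[0,(Z-z)/Z]$ for $p>z$. Hence
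$$|\ell_{U_Z}|\le C(Z-z),\qquad|S_{U_Z}(p)|\le C(Z-z)\,|p-z/2| .$$
We have $\psi(p)\ge2\sqrt{\varepsilon\kappa}\,|p-z/2|$ and $T^{-1/3}=o(\sqrt\varepsilon)$. So, off the exceptional event, $U_Z$ is $\eta/2$-close to $U_z$ at each accuracy used.

Now apply Lemma 2. The fallback is reached with probability $o(1/T)$. The coarse audit, when it is run, costs $T^{1/7+o(1)}=o(\varepsilon^{-1/2})$. Since $z\le Z$, the expected regret is at most
$$O(1)+o(\varepsilon^{-1/2})+(c_\star+\xi(\eta))\frac{Z^{3/2}L}{\sqrt\varepsilon}\Big(1+C_\eta\sum_{j\ge1}2^je^{-c_\eta2^{j-1}L}\Big). \tag{11}$$

*Regret under an arbitrary $G$.* If $\varepsilon\ge T^{-1/3}$, the audits last at most $T^{1/2+o(1)}=o(\varepsilon T)$ rounds.

Otherwise the coarse audit is run, and it lasts $T^{3/7+o(1)}$ rounds. By Lemma 3(a), except with probability $e^{-c_\eta\Lambda}$, either it fails or $G$ is $2\eta$-close to $U_z$ at accuracy $\varepsilon_1$. In the second case (6) gives $g_G\le2g_{U_z}+\varepsilon_1$. Using Lemma 2 to sum $g_{U_z}$, the fine audits then cost at most
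$$C_\eta\Lambda\big(\varepsilon^{-1/2}+\varepsilon_1\varepsilon^{-3/2}\big)\le T^{13/28+o(1)}=o(\sqrt T).$$
Put $\Delta=g_G(z/2)$. We have shown that, except with probability $e^{-c_\eta\Lambda}$,
$$\mathrm{Reg}_G\le\lceil\sqrt T\rceil+o(\varepsilon T)+\begin{cases}T\Delta&\text{if a fine audit passes,}\\ \text{the fallback's regret}&\text{otherwise.}\end{cases} \tag{12}$$

*Part (a).* Fix $\eta$ and take $L=1$. By Lemma 3(b),
$$\mathbb E[\Delta\mathbf 1\{\text{a fine audit passes}\}]\le\varepsilon+\varepsilon\sup_{\tau\ge1}\ \tau\sum_{j\ge0}e^{-c2^j\tau^\eta}\le C_\eta\varepsilon .$$
Since $\varepsilon T\ge\sqrt T$, (12) and Lemma 4 give $\mathbb E\,\mathrm{Reg}_G\le C_1\varepsilon T$, where we may assume $C_1\ge1/\varepsilon_0(\eta)$. Take $\varepsilon=B/(C_1T)$ and apply (11).

*Part (b).* Take $\varepsilon=(1-4\eta)B/T$ and $L=(1+C'\eta)\log(1/\delta)$. Choose $C'$ so that the exponent $(1-C\eta)L$ in Lemma 3(b) is at least $(1+\eta)\log(1/\delta)$.

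The probability that $\Delta\ge\varepsilon$ and some fine audit passes is at most $\sum_{j\ge0}\delta^{(1+\eta)2^j}=o(\delta)$. The fallback's regret exceeds $B/2$ with probability at most $\delta^2$. Finally, $e^{-c_\eta\Lambda}=o(\delta)$ and $\sqrt T=o(B)$. By (12), the strategy is $(B,\delta)$-safe for large $T$.

Since $L\to\infty$, the last factor in (11) tends to 1. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

Within the uniform model, partial censoring and complete information give the myopic seller identical beliefs. A safety requirement separates the two settings.

**Corollary 6.** *With complete information, there is an $O(\sqrt T)$-safe strategy with expected regret $O(1)$ throughout $\mathcal U$. With partial censoring, every $O(\sqrt T)$-safe strategy has expected regret $\Omega(T^{1/4})$ at each member of $\mathcal U$.*

*Proof.* The second claim follows from Theorem 1. For the first, take $L=1$ and $\varepsilon=T^{-1/2}$. During the audits, quote $z/2$ and compute $\hat G$ as though the scheduled prices had been quoted. This is possible because all valuations are observed. The proof of safety is unchanged, since $g_{U_z}(z/2)=0$. Under $U_Z$, the audit rounds are now covered by the $O(1)$ bound for Step 4. ∎

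## 6 Safe pricing with nonparametric demand

### 6.1 Strategy

Without the linear model, the seller must learn her reference distribution. She keeps nested sets of candidates, starting from $\mathcal C_{-1}=\mathcal S_M$. With $\Lambda$ as before, let $r_k=\Lambda2^{-2k/5}$. In stage $k=0,1,\dots$, she quotes
$$x_k=\max\Big\{0,\ \inf_{H\in\mathcal C_{k-1}}p^*(H)-\Lambda r_k\Big\}$$
to $2^k$ buyers. Note that $x_0=0$.

She then divides $[x_k,1]$ into $1+\lceil2^{k/5}\rceil$ equal cells. The set $\mathcal C_k$ consists of those $H\in\mathcal C_{k-1}$ that give every cell a probability within $\Lambda2^{-3k/5}$ of its observed frequency in this stage. If $\mathcal C_k$ is empty, she switches to the fallback.

The stages are interrupted twice:

- After the first stage with $2^k\ge T^{2/5}$, she runs the coarse audit, with any current candidate $H_1$ as the reference.
- After the first stage with $2^k\ge T^{2/3}$, she runs the fine audits, with any current candidate $H_2$ as the reference.

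Failures are handled as in Section 5.1. After a pass, the stages resume.

### 6.2 Regret Bounds

**Theorem 7.** *Fix $M$ and $\gamma>0$. If $B\le T^{3/5-\gamma}$, then both parts of Theorem 5 hold with $\mathcal S_M$ in place of $\mathcal U$, and with $C$ depending on $M$ and $\gamma$.*

*Proof.* Choose $\eta,\varepsilon,L$ as in Theorem 5. Then $T^{-1/2}\le\varepsilon\le T^{-2/5-\gamma}$.

*The candidates are close to each other.* Let $H,H'\in\mathcal C_k$, and let $\varphi$ be the difference of their densities. The cells have width of order $2^{-k/5}$, so the average of $\varphi$ over each cell is $O(r_k)$. On two adjacent cells, $\varphi$ is within $O(2^{-2k/5})$ of an affine function, and an affine function is controlled by its two cell averages. Therefore $|\varphi|\le Cr_k$ on $[x_k,1]$.

It follows that $|(R_H-R_{H'})'|\le Cr_k$ on this interval, which contains both optimal prices $p=p^*(H)$ and $p'=p^*(H')$. So
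$$2(p-p')^2/M\le g_H(p')+g_{H'}(p)\le Cr_k|p-p'| .$$
Consequently,
$$|p^*(H)-p^*(H')|\le Cr_k,\qquad0\le p^*(H)-x_{k+1}\le C\Lambda r_k. \tag{13}$$

Given $x\in[0,1]$, let $j\le k$ be the largest index with $x_j\le x$. Then $|\varphi(x)|\le Cr_j$. If $j<k$, then $x<x_{j+1}$, so $p^*(H)-x>\Lambda r_{j+1}$. In either case,
$$|\varphi(x)|\le C\big(r_k+|x-p^*(H)|/\Lambda\big).$$
Taking $H$ as the reference and integrating, we get $|\ell_{H'}|\le Cr_k$ and $|S_{H'}(x)|\le C(r_ky+y^2/\Lambda)$, where $y=|x-p^*(H)|$. So $H'$ is $o(1)$-close to $H$ at any accuracy $\varepsilon'$ with $r_k=o(\sqrt{\varepsilon'})$. This applies to both interruptions, since
$$T^{-4/25+o(1)}=o(\sqrt{\varepsilon_1})\qquad\text{and}\qquad T^{-4/15+o(1)}=o(\sqrt\varepsilon).$$

*Regret under $F\in\mathcal S_M$.* By Bernstein's inequality, $F$ violates a given cell constraint with probability at most $2e^{-c\Lambda}$. So $F$ remains a candidate throughout, except with probability $o(1/T)$. By (13), the stages then cost at most
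$$C\sum_{2^k\le T}2^k\Lambda^2r_k^2=O(\Lambda^4T^{1/5})=o(\varepsilon^{-1/2}).$$
Lemma 2 applies to every audit begun while $F$ is a candidate.

We also have $K(H_2)=(1+o(1))K(F)$. Indeed, the two optimal revenues differ by $o(1)$. Adding (5) at the two prices $p^*(H_2)\pm\sigma$, with reference $H_2$ and true distribution $F$, gives $2\kappa(F)\sigma^2=2\varepsilon+o(\varepsilon)$. Hence $\kappa(F)/\kappa(H_2)\to1$. It follows that (11) holds with $(1+o(1))K(F)$ in place of $Z^{3/2}$.

*Regret under an arbitrary $G$.* The coarse audit ends within $T^{3/7+o(1)}$ rounds. As before, except with probability $e^{-c_\eta\Lambda}$, either it fails or $g_G\le2g_{H_1}+\varepsilon_1$. Assume the latter.

By (13), every later stage price, and also $p^*(H_2)$, is within $o(\sqrt{\varepsilon_1})$ of $p^*(H_1)$. So $g_G=O(\varepsilon_1)$ at these stage prices, and $g_G\le C(g_{H_2}+\varepsilon_1)$ everywhere. The stages and audits up to the end of the fine audits therefore cost $o(\sqrt T)$.

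Now take $H_2$ as the reference, with optimal price $p^*$. After a fine audit passes, all stage prices lie within $d=T^{-4/15+o(1)}$ of $p^*$. There are two cases.

- Suppose $|\ell_G|\le2\eta\sqrt\varepsilon$ and $|S_G(q)|\le2\eta\psi(q)$ whenever $|q-p^*|\le d$. Since $d=o(\sqrt\varepsilon)$, (5) gives $g_G(q)\le g_G(p^*)+3\eta\varepsilon$ for all such $q$.
- Otherwise, (8) or (9) shows that each fine audit passes with probability at most $\exp(-c_\eta\sqrt\varepsilon/(d+\varepsilon))\le\exp(-T^{1/61})$. The sum over the fine audits is at most $e^{-\Lambda}$.

Thus (12) holds with $\Delta=g_G(p^*)$, with two changes. There is an extra term $3\eta\varepsilon T$. Also, if the candidate set becomes empty after a pass, the fallback's regret is added to $T\Delta$. Neither change affects the proof of (a).

For (b), we remove the second change by a small modification. If the candidate set becomes empty after a fine audit has passed, the seller quotes $p^*(H_2)$ to the end instead of using the fallback. Under $F\in\mathcal S_M$ this happens with probability $o(1/T)$. The proof of (b) then goes through, since $(1+3\eta)\varepsilon T\le(1-\eta)B$. ∎

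## 7 Conclusions

Partial censoring is free for a seller who trusts the linear model, but a seller who must also be safe pays order $\sqrt{T/B}$ for it. The cost comes from checking that there are not too many buyers just below the quoted price. At high confidence, the profile $1/w$ gives an asymptotically cheapest way to make this check. When the safety requirement is tight, checking a smooth demand curve costs more than learning it, so the optimal constant can be attained with no parametric model.

Our results assume bounded valuations and a known horizon, and we have not tuned the strategies for short horizons. We have not determined the exact constant for safety in expectation, or the simultaneous optimum over $\mathcal S_M$ when $B$ is of order $T^{3/5}$ or larger.
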